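\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\slack}{slack}
\DeclareMathOperator{\gain}{gain}

\title{Exact Maximum Weight Matching in $O(\log\log n)$ MPC Rounds\\ on Bounded-Degree Bipartite Graphs with Smoothed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a scalable Massively Parallel Computation algorithm that finds the \emph{exact} maximum weight matching of any bounded-degree bipartite graph with smoothed weights, in $O(\log\log n)$ rounds and near-linear global memory, with high probability. For example, an adversary may choose the graph and weights in $[-1,1]$, to which independent Gaussian noise of any fixed variance is added. The key is that constantly many steps of belief propagation shatter such an instance into components of size $O(\log n)$. Under the one-versus-two cycles conjecture the bound is optimal, with no component-stability assumption, while worst-case weights require $\Omega(\log n)$ rounds. For bounded-degree graphs that are not bipartite, we prove exponential decay of correlations in the same weight model. This gives an exact $O(\log n)$ round LOCAL algorithm, and $O(\log\log n)$ MPC rounds when the graph has subexponential growth.
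\end{abstract}

\section{Introduction and Related Work}

Sublogarithmic-round matching algorithms in the Massively Parallel Computation (MPC) model settle for a maximal or an approximately maximum matching. We show that on bounded-degree bipartite graphs, a little noise in the weights brings the exact optimum within $O(\log\log n)$ rounds. We describe the model and the earlier work before stating the results.

\subsection{Massively Parallel Computation}

In the MPC model~\cite{KSV10}, the edges of an $n$-vertex graph are spread arbitrarily over machines with $S$ words of \emph{local memory} each. In a round, every machine computes on its data and then exchanges at most $S$ words with the others. The total over all machines is the \emph{global memory}. An algorithm is \emph{scalable} if it works with $S=n^\delta$ for every constant $\delta\in(0,1)$.

Lower bounds in this regime are usually based on the \emph{one-versus-two cycles conjecture}. It says that for every $\delta<1$, no algorithm with polynomial global memory can tell a cycle of length $n$ from two cycles of length $n/2$ in $o(\log n)$ rounds.

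\subsection{State-of-the-Art}

Ghaffari, Grunau, and Jin~\cite{GGJ20}, improving on~\cite{BBD19}, compute a maximal matching of a bounded-arboricity graph in $O(\log\log n)$ rounds of scalable MPC; see~\cite{GLM23} for a deterministic algorithm on forests. This meets a conditional lower bound for component-stable algorithms~\cite{GKU19,CDP21}. On general graphs, Ghaffari and Uitto~\cite{GU19} find maximal and approximately maximum matchings in $\widetilde O(\sqrt{\log n})$ rounds.

Exact optimization is slower, because one edge can determine the solution along an arbitrarily long path. Maximum weight matching on a tree takes $O(\log n)$ rounds~\cite{BBDHM18}, or $O(\log D)$ rounds for diameter $D$~\cite{Gupta23}. Beyond trees, polylogarithmic bounds follow from algebraic algorithms~\cite{MVV87} for polynomially bounded weights, at the price of a large polynomial global memory.

Smoothed analysis~\cite{ST04} asks whether such worst cases survive random perturbation; see~\cite{DDMP26} for a recent application to distributed symmetry breaking. The natural message-passing algorithm for weighted matching is max-product belief propagation~\cite{BSS08,SMW11}. Brunsch, Cornelissen, Manthey, and R\"oglin~\cite{BCMR13} showed that it converges in polynomially many steps on smoothed bipartite instances, and that polynomially many can be necessary.

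A separate literature asks whether the optimum under random weights is determined locally. This is known for suitable weight distributions on sparse random graphs~\cite{GNS06} and on complete graphs~\cite{SS09,Was12}, through recursions on a limiting tree. Krishnan and Ray~\cite{KR} prove a qualitative statement for $\mathbb Z^d$. For exponential weights, Lam and Sen~\cite{LS25} obtain exponential decay of correlations on locally tree-like graphs of bounded degree, and polynomial decay on graphs of maximum degree three. Gamarnik, Goldberg, and Weber~\cite{GGW14} treat other optimization problems on arbitrary bounded-degree graphs, under conditions that make the randomness dominate the interactions. We are not aware of an earlier sublogarithmic-round scalable algorithm for the exact optimum on arbitrary bounded-degree bipartite graphs, even with identically distributed weights.

\subsection{Our Contribution}

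\begin{definition}\label{def:smooth}
Let $\phi\ge2$. The edge weights $w_e$ are \emph{$\phi$-smooth} if they are independent and have densities $f_e$ such that
\begin{enumerate}
\item[(S1)] $f_e\le\phi$;
\item[(S2)] $\Pr[w_e<0]\ge1/\phi$;
\item[(S3)] $f_e(p+t)\le\phi f_e(p)$ for all $p>0$ and $t\ge0$;
\item[(S4)] $\E\exp(\max\{w_e,0\}^2/\phi)\le\phi$.
\end{enumerate}
\end{definition}

Arbitrary weights in $[-1,1]$ plus independent Gaussian noise of variance $\sigma^2\le1$ are $e^{O(1/\sigma^2)}$-smooth. Any densities on $[-1,1]$ that are bounded above and below also qualify. Different edges may have different distributions. Our algorithms know only $\phi$ and the degree bound $\Delta$.

\begin{theorem}\label{thm:main}
Fix $\Delta$, $\phi$, and $\delta\in(0,1)$. There is a deterministic $O(\log\log n)$ round MPC algorithm with $n^\delta$ local memory and $\widetilde O(n)$ global memory that has the following guarantee. On every bipartite graph of maximum degree $\Delta$ with $\phi$-smooth weights, it returns the maximum weight matching with high probability over the weights.
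\end{theorem}

The algorithm never returns a wrong answer; in the rare bad case it reports failure. The same method takes $O(\log n)$ rounds in the CONGEST model and $O(n)$ expected time sequentially. No assumption is made on girth or expansion.

Our second result drops bipartiteness. It gives the same locality, but its MPC consequence needs a bound on the growth of the graph.

\begin{theorem}\label{thm:general}
Fix $\Delta$ and $\phi$. There is a constant $C$ such that the following holds for every graph $G$ of maximum degree $\Delta$ with $\phi$-smooth weights. Let $uv$ be an edge and $r\ge1$. The maximum weight matchings of $G$ and of the radius-$r$ ball around $u$ disagree on $uv$ with probability at most $Ce^{-r/C}$.

Hence the maximum weight matching can be found with high probability in $O(\log n)$ LOCAL rounds. If radius-$r$ balls have $2^{o(r)}$ vertices, it can be found in $O(\log\log n)$ rounds of scalable MPC with $n^{1+o(1)}$ global memory.
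\end{theorem}

Finally, the round complexity is conditionally optimal among all algorithms, whether or not they are component-stable.

\begin{theorem}\label{thm:lower}
Assume the one-versus-two cycles conjecture and let $\delta<1$. Consider disjoint unions of paths with independent weights that are all standard Gaussian, or all uniform in $[-1,1]$. No $o(\log\log n)$ round MPC algorithm with $n^\delta$ local memory and polynomial global memory finds their maximum weight matching with probability at least $1-1/n$.
\end{theorem}

The constants in Theorems~\ref{thm:main} and~\ref{thm:general} grow very fast with $\Delta$ and $\phi$, and we have not optimized them. Our proofs use (S2), so they do not cover weights that are always positive, such as uniform weights in $[0,1]$. We leave open whether Theorem~\ref{thm:main} extends to all non-bipartite graphs of bounded degree, or to bounded arboricity.

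\subsection{Preliminaries and Notations}

We assume $\Delta\ge2$ and put
\[c:=\phi^{-\Delta}.\]
Asymptotic notation hides the dependence on $\Delta$, $\phi$, and $\delta$. ``With high probability'' means with probability $1-n^{-A}$ for any desired constant $A$. The radius-$r$ \emph{ball} around a vertex is the subgraph induced by the vertices within distance $r$; it has at most $\Delta^{r+1}$ vertices. A vertex lies in at most $(e\Delta)^s$ connected vertex sets of size $s$.

Almost surely, distinct matchings have distinct weights. We write $M^*$ for the maximum weight matching, and $u'$ for the partner of a matched vertex $u$. For $y\colon V\to\mathbb R_{\ge0}$, let $\slack(uv)=y(u)+y(v)-w_{uv}$. We call $y$ a \emph{dual solution for a matching $M$} if all slacks are nonnegative, the edges of $M$ have slack zero, and $y$ vanishes on unmatched vertices. Edges of slack zero are \emph{tight}.

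By linear programming duality, a matching in a bipartite graph has maximum weight if and only if it has a dual solution. Moreover, $M^*$ has a dual solution in which all other edges have positive slack. To see this, raise the weights of those edges so slightly that $M^*$ stays optimal, and take a dual solution for the raised weights.

Sorting, aggregation, and table lookups take $O(1)$ rounds of scalable MPC~\cite{GSZ11}.

\section{Bipartite Graphs}

This section proves Theorem~\ref{thm:main}. After an overview in Section~\ref{sec:overview}, we give the algorithm in Section~\ref{sec:algorithm}. Sections~\ref{sec:witness}--\ref{sec:shatter} bound the size of the components that it has to collect.

\subsection{Overview}\label{sec:overview}

\paragraph{Review of the obstacles.}
Belief propagation converges slowly around an alternating cycle whose two matchings have almost the same weight. We therefore stop it after constantly many steps and use it only to discard edges. As in the shattering method for symmetry breaking~\cite{BEPS16}, we want the surviving edges to form small components, which can be collected by graph exponentiation~\cite{LW10}.

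Apart from rare local accidents, an edge outside $M^*$ survives only if it is next to a long alternating path on which the unmatched edges weigh about as much as the matched ones. We call such a path \emph{cheap}. On a tree, long paths can be handled by a union bound over all $O(n^2)$ of them, as in the random partitioning step of~\cite{GGJ20}. In a general graph there may be $\Delta^{\Omega(\ell)}$ paths of length $\ell$ from each vertex, and weak noise cannot pay for that many.

\paragraph{New techniques.}
We condition on $M^*$ and reveal a dual solution piece by piece. A \emph{query} pushes one dual variable as high as it can go. The variable is stopped by a chain of tight edges, whose vertices we then freeze. Three things make this useful. After a query, the hidden weights have a conditional distribution of the same form as before. The length of the chain has a geometric tail. Finally, the slacks of the other edges between frozen vertices are independent and have bounded densities.

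Now follow a cheap path, making a query whenever it enters an unfrozen vertex. If it mostly runs along tight edges, then it has a very short description, and the geometric tails pay for a union bound over descriptions. If it often leaves the tight edges, then it accumulates too much slack to be cheap. The argument applies equally to connected unions of cheap paths, which is what we need to bound the volume of a component.

The distinction between optimal and nearly optimal steps is in the spirit of W\"astlund's analysis on random trees~\cite{Was12}. The queries supply the independence that a tree would otherwise provide.

\subsection{Definitions and algorithm structure}\label{sec:algorithm}

For each ordered pair of adjacent vertices, set $\mu^0(u\to v)=0$ and
\begin{equation}\label{eq:bp}
\mu^t(u\to v)=\max\Bigl(\{0\}\cup\bigl\{w_{uz}-\mu^{t-1}(z\to u):z\in N(u)\setminus\{v\}\bigr\}\Bigr).
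\end{equation}
These are the usual belief propagation messages. The even constant $T=T(\Delta,\phi)$ is fixed in Section~\ref{sec:shatter}.

\begin{algorithm}[h]
\caption{Exact matching}\label{alg}
\begin{algorithmic}[1]
\State Compute $\mu^1,\dots,\mu^T$.
\State Discard every edge $uv$ with $w_{uv}<\mu^T(u\to v)+\mu^T(v\to u)$. The other edges \emph{survive}.
\State Collect each connected component of the surviving graph on one machine.
\State Output a maximum weight matching of each component.
\end{algorithmic}
\end{algorithm}

Correctness follows from a known relation between the messages and the linear program~\cite{SMW11}. We include the short proof.

\begin{lemma}\label{lem:sound}
Every edge of $M^*$ survives.
\end{lemma}
\begin{proof}
Let $y$ be a dual solution for $M^*$. We show by induction that $\mu^t(u\to v)\le y(u)$ if $t$ is even and $uv\in M^*$, and that $\mu^t(u\to v)\ge y(u)$ if $t$ is odd and $uv\notin M^*$. The case $t=0$ is clear.

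Let $t$ be odd and $uv\notin M^*$. If $u$ is unmatched, then $y(u)=0$. Otherwise
\[\mu^t(u\to v)\ge w_{uu'}-\mu^{t-1}(u'\to u)\ge w_{uu'}-y(u')=y(u).\]
Let $t>0$ be even and $uv\in M^*$. Every neighbor $z\ne v$ of $u$ has $w_{uz}-\mu^{t-1}(z\to u)\le w_{uz}-y(z)\le y(u)$, which completes the induction. So for $uv\in M^*$, the two messages at time $T$ sum to at most $y(u)+y(v)=w_{uv}$.
\end{proof}

The main work is the following statement.

\begin{theorem}[Shattering]\label{thm:shatter}
There are constants $T$ and $C$, depending only on $\Delta$ and $\phi$, with the following property. In a bipartite graph of maximum degree $\Delta$ with $\phi$-smooth weights, the surviving component of any fixed vertex has at least $m$ vertices with probability at most $Ce^{-m/C}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sound}, Algorithm~\ref{alg} outputs $M^*$. Its first two steps take $O(T)=O(1)$ rounds. By Theorem~\ref{thm:shatter}, with high probability all surviving components have $O(\log n)$ vertices and edges.

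Each vertex stores its ball in the surviving graph and repeatedly doubles the radius, by fetching the balls of the vertices it already knows. After $O(\log\log n)$ doublings it knows its whole component. A doubling takes $O(1)$ rounds and $O(\log^2n)$ words per vertex. If some component exceeds the size bound, the algorithm reports failure.
\end{proof}

In CONGEST, the $O(\log n)$ edges of a component can be flooded through it in $O(\log n)$ rounds. Sequentially, a component is solved in time polynomial in its size, so the exponential tail gives $O(n)$ expected time.

\begin{remark}
We treat weights as real numbers, but $O(\log n)$ bits of each suffice. Edges of negative weight can be dropped at the start, and by (S4) the other weights are $O(\sqrt{\log n})$ with high probability. Every comparison in the first two steps tests the sign of one of $O(n)$ possible integer combinations of weights with bounded coefficients. By (S1), with high probability each nontrivial combination has absolute value at least $n^{-O(1)}$. By the isolation lemma of~\cite{BV06}, so does the gap between the best and the second best matching. Rounding to a sufficiently small inverse polynomial therefore changes neither the surviving graph nor the output.
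\end{remark}

\subsection{Surviving edges start cheap paths}\label{sec:witness}

By an \emph{alternating path} we mean a path $u_0u_0'u_1u_1'\dots u_\ell u_\ell'$ in which each $u_iu_i'$ belongs to $M^*$. Its other $\ell$ edges are its \emph{links}. It is \emph{cheap} if
\[\sum_{i=1}^{\ell-1}w_{u_iu_i'}\le\sum_{i=0}^{\ell-1}w_{u_i'u_{i+1}}.\]
In particular, a single edge of $M^*$ is a cheap path. For $\ell\ge1$ and any dual solution $y$ for $M^*$, the total slack of the links is
\begin{equation}\label{eq:slack}
y(u_0')+y(u_\ell)+\sum_{i=1}^{\ell-1}w_{u_iu_i'}-\sum_{i=0}^{\ell-1}w_{u_i'u_{i+1}}.
\end{equation}
So under \emph{every} dual solution, the links of a cheap path have total slack at most the weight of its first edge plus the weight of its last edge.

Let $L\ge1$ be an integer and $h,\eta>0$. A vertex is \emph{defective} if its radius-$2L$ ball contains an edge of weight more than $h$, or a cycle whose alternating sum of weights has absolute value at most $\eta$. This notion does not refer to $M^*$.

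\begin{lemma}\label{lem:witness}
Let $T=2L(\lceil h/\eta\rceil+1)$. Suppose that an edge outside $M^*$ survives and neither of its endpoints is defective. Then one of its endpoints starts an alternating path with $L$ links, all of whose prefixes $u_0u_0'\dots u_iu_i'$ are cheap.
\end{lemma}
\begin{proof}
Let $uv$ be the edge, and take a dual solution $y$ with $\slack(uv)>0$. Since $uv$ survives, we may assume that $y(u)>\mu^T(u\to v)$. Put $u_0=u$ and $p_0=v$. For $j\le T/2$ we construct edges $u_jp_j\notin M^*$ such that
\[d_j:=y(u_j)-\mu^{T-2j}(u_j\to p_j)>0.\]
Since $y(u_j)\ge d_j>0$, the vertex $u_j$ is matched, and $u_j'\ne p_j$. If $j<T/2$, then~\eqref{eq:bp} gives
\[\mu^{T-2j-1}(u_j'\to u_j)\ge w_{u_ju_j'}-\mu^{T-2j}(u_j\to p_j)=y(u_j')+d_j>0.\]
The maximum defining this message is therefore attained at a neighbor $u_{j+1}\ne u_j$ of $u_j'$. With $p_{j+1}=u_j'$, the inequality becomes $d_{j+1}\ge d_j+\slack(u_j'u_{j+1})$. We obtain a walk $u_0u_0'u_1u_1'\dots$ whose first $j$ links have total slack at most $d_j\le y(u_j)$.

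Follow the walk and erase each cycle as soon as it closes. All $u_j$ lie on the same side of the graph, so what remains after $j$ links is an alternating path from $u_0$ to $u_ju_j'$. Its total slack is at most $y(u_j)$, so it is cheap by~\eqref{eq:slack}. Each of its prefixes was the current path at an earlier time. Thus we are done if the current path ever has $L$ links.

Otherwise the walk stays in the radius-$2L$ ball around $u$, and each erased cycle has at most $L$ links. At least $(T/2-L)/L\ge h/\eta$ cycles are then erased. The alternating sum of such a cycle is, up to sign, the total slack of its links. These slacks add up to at most $y(u_{T/2})\le w_{u_{T/2}u_{T/2}'}\le h$. So some cycle has total slack at most $\eta$, and $u$ is defective, a contradiction.
\end{proof}

\subsection{Revealing a dual solution}\label{sec:query}

Fix a matching $M$ with $\Pr[M^*=M]>0$ and condition on $M^*=M$.

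A \emph{state} consists of a set $F$ of \emph{frozen} vertices, values $y\colon F\to\mathbb R_{\ge0}$, and a set of \emph{revealed} edges together with their weights. Revealed edges lie inside $F$ and are tight, and every edge of $M$ with a frozen endpoint is revealed. The state is \emph{feasible} if $y$ extends to a dual solution for $M$. For a fixed state, this is an event about the unrevealed weights.

Initially the frozen vertices are the unmatched ones, their values are zero, and no edge is revealed. By duality, feasibility of this state is almost surely the same event as $M^*=M$. We maintain the following invariant.

\begin{quote}
$(*)$ Given everything seen so far, the unrevealed weights have their original product distribution, conditioned on the current state being feasible.
\end{quote}

Let $u$ be an unfrozen vertex. A \emph{chain from $u$} of \emph{length} $k$ is an alternating path $u_1u_1'\dots u_ku_k'$ of unfrozen vertices with $u_1=u$, possibly followed by one more edge from $u_k'$ to a frozen vertex. A chain without the additional edge is \emph{closed}. Each chain $P$ determines values $y^P$ on its unfrozen vertices: make all its edges tight, and if it is closed, set $y^P(u_k')=0$. These values are computed backwards from the end and depend only on the state and on the weights of $P$. We say that $P$ \emph{fits} if $y$ and $y^P$ together extend to a dual solution for $M$.

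Every dual solution $\hat y$ that extends $y$ satisfies
\begin{equation}\label{eq:chain}
\hat y(u_i')\ge y^P(u_i')\quad\text{and}\quad\hat y(u_i)\le y^P(u_i)\qquad(1\le i\le k)
\end{equation}
for every chain $P$, fitting or not. Indeed, the first inequality holds for $i=k$ by nonnegativity or by the constraint of the additional edge. The first implies the second because $u_iu_i'$ is tight. The second implies the first for $i-1$ by the constraint of the edge $u_{i-1}'u_i$.

\begin{lemma}\label{lem:unique}
Almost surely, if the state is feasible, exactly one chain from $u$ fits.
\end{lemma}
\begin{proof}
The dual solutions that extend $y$ form a nonempty compact set. Take one, $\hat y$, that maximizes $\hat y(u)$. Let $X$ be the smallest set that contains $u$ and, with each vertex $z$, all unfrozen vertices joined to $z'$ by a tight edge. The set $X$ lies on one side of the graph and its partners lie on the other.

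Suppose that no $z\in X$ has $\hat y(z')=0$ or a tight edge from $z'$ to $F$. Then we can slightly raise $\hat y$ on $X$ and lower it by the same amount on the partners, contradicting maximality. So such a vertex $z$ exists, and a shortest tight alternating path to it gives a fitting chain.

By~\eqref{eq:chain}, every fitting chain $P$ has $y^P(u)=\hat y(u)$. Distinct chains have distinct edge sets, so their values $y^P(u)$ are distinct affine functions of the unrevealed weights. These agree with probability zero.
\end{proof}

To \emph{query} $u$, we reveal the fitting chain $P$ and its weights, and freeze its vertices with the values $y^P$. This preserves $(*)$. By Lemma~\ref{lem:unique}, the events ``$P$ fits'' partition the feasibility event, up to a null set. Once the weights of $P$ are fixed, ``$P$ fits'' is precisely the event that the new state is feasible.

\begin{lemma}\label{lem:geometric}
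In any state, the chain returned by a query has length more than $k$ with conditional probability at most $(1-c)^k$.
\end{lemma}
\begin{proof}
Fix a closed chain $Q=u_1u_1'\dots u_ku_k'$. We show that
\begin{equation}\label{eq:cut}
\Pr[Q\text{ fits}]\ge c\cdot\Pr[\text{some chain beginning with $Q$ fits}].
\end{equation}
Summing over $Q$ then shows that a chain of length at least $k$ has length exactly $k$ with probability at least $c$, which proves the lemma. Both events in~\eqref{eq:cut} imply feasibility, so it suffices to prove it under the unconditioned product distribution.

Let $x=u_k'$ and $e=u_kx$. All edges at $x$ are unrevealed. Fix the weights of all edges not at $x$. Giving $u_k$ a value $p$ and making the edges of $Q-x$ tight determines values on all of $Q-x$. Let $I$ be the set of $p\ge0$ for which these values and $y$ extend to a nonnegative function on $V\setminus\{x\}$ that meets all conditions of a dual solution not involving $x$. The set $I$ does not depend on the weights at $x$.

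If $w_e\in I$ and all other edges at $x$ have negative weight, we can give $x$ the value zero, and $Q$ fits. By (S2),
\[\Pr[Q\text{ fits}]\ge\phi^{-(\Delta-1)}\int_If_e(p)\,dp.\]

Now also fix the weights at $x$ other than $w_e$. Let $t$ be the maximum of $y^P(x)$ over all chains $P$ that begin with $Q$. Then $t\ge y^Q(x)=0$. Moreover, $t$ does not depend on $w_e$, because $y^P(x)$ is computed from the part of $P$ after $x$. If such a chain $P$ fits, then~\eqref{eq:chain} forces $y^P(x)=t$, and so $w_e-t=y^P(u_k)\in I$. By (S3), this has probability at most
\[\int_If_e(p+t)\,dp\le\phi\int_If_e(p)\,dp.\]
The two estimates give~\eqref{eq:cut}.
\end{proof}

\begin{lemma}\label{lem:slacks}
In any state, fix $J$ distinct unrevealed edges with both endpoints frozen. Their total slack is at most $z$ with conditional probability at most $(\phi^2z)^J/J!$.
\end{lemma}
\begin{proof}
Such an edge $uv$ is not in $M$, and its weight enters the feasibility event only through the condition $w_{uv}\le y(u)+y(v)$. The right side is known and nonnegative, so this condition has probability at least $1/\phi$ by (S2). By $(*)$ and (S1), the slacks are independent, nonnegative, and have densities at most $\phi^2$. The simplex of nonnegative vectors with sum at most $z$ has volume $z^J/J!$.
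\end{proof}

\subsection{Cheap paths do not form large clusters}\label{sec:flexible}

A \emph{block} is an unmatched vertex or the vertex set of a cheap path. A connected vertex set $U$ is \emph{$\eps$-flexible} if it can be partitioned into at most $\eps|U|$ blocks.

\begin{lemma}\label{lem:flexible}
There is $\eps=\eps(\Delta,\phi)>0$ such that, for every vertex $o$ and every $s$, the probability that $o$ lies in an $\eps$-flexible set of size $s$ is at most $5s\,e^{-cs/12}$.
\end{lemma}
\begin{proof}
Call a vertex set of size $s$ \emph{heavy} if $\sum\max\{w_e,0\}^2>Ks$, where the sum runs over the edges inside it. By (S4) and Markov's inequality, $o$ lies in a connected heavy set of size $s$ with probability at most $(e\Delta)^s\phi^{\Delta s}e^{-Ks/\phi}$. Choose $K$ so that this is at most $e^{-s}$. Next choose $\gamma\le1/9$, then $\beta$, and then $\eps\le\gamma$, each small enough that
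\begin{equation}\label{eq:constants}
4^\gamma\Bigl(\frac{2\Delta+1}{\gamma}\Bigr)^{9\gamma}\le e^{c/12},\qquad
(4\Delta+2)^2\Bigl(\frac{e\phi^2\beta}{\gamma}\Bigr)^{\gamma}\le e^{-1},\qquad
\sqrt{2K\eps}\le\beta.
\end{equation}

It remains to treat sets that are not heavy. Condition on $M^*=M$. Suppose that $U\ni o$ is connected, has size $s$, is not heavy, and is partitioned into $k\le\eps s$ blocks. The blocks that have links have at most $2k$ first and last edges in total. By~\eqref{eq:slack} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:budget}
\text{the links of all blocks have total slack at most }\sqrt{2k\cdot Ks}\le\beta s
\end{equation}
under every dual solution.

\medskip\noindent\emph{Touring $U$.}
Regard each matched edge and each unmatched vertex as a single \emph{node}. The links, together with $k-1$ further edges called \emph{bridges}, form a spanning tree on the nodes of $U$. This tree has at most $2k$ leaves. Traverse it depth-first from the node of $o$. The tour has at most $2s$ moves, each going \emph{forward} along a new edge or \emph{back} to the parent node.

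Query $o$ at the start if it is unfrozen. Whenever a forward move arrives at an unfrozen vertex, query that vertex. Call a link a \emph{jump} if it is unrevealed when the tour first uses it, and let $j$ be the number of jumps. We record three facts.
\begin{enumerate}
\item[(a)] There are at most $k+j$ queries, since a query occurs only at the start, after a bridge, or after a jump. They freeze all matched edges of $U$, so their chains have total length at least $(s-k)/2\ge s/3$.
\item[(b)] A jump is never revealed. A query at its far endpoint reveals only the matched edge at that vertex. From then on both endpoints are frozen, whereas each newly revealed edge has an endpoint that was unfrozen.
\item[(c)] At most $k+j$ vertices ever have two or more revealed edges outside $M$. A vertex gets at most one such edge when it is frozen, and each query adds an edge to at most one previously frozen vertex.
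\end{enumerate}

\noindent\emph{Describing the tour.}
Define a \emph{default} move as follows. After a back move, the default is to move back again. After a forward move that arrives at a matched vertex $u$, and after the query if there is one, the default is to leave $u'$ along its revealed edge outside $M$, provided there is exactly one. In all other situations there is no default.

A \emph{code} gives the number of moves and, for some moves, an explicit instruction: go back, or take a specified edge at the current node. There are at most $2\Delta+1$ possible instructions. The other moves are default moves. Given $M$, a code can be executed on any weights, making queries as above and aborting if a move is undefined. Each decision depends only on earlier answers, so Lemmas~\ref{lem:geometric} and~\ref{lem:slacks} apply to the execution.

The tour of $U$ needs at most $7k+2j$ explicit instructions. There are at most $4k$ changes between forward and back. At most $2k$ moves are the first move, a forward move along a bridge, or the move right after one. Every other forward move enters a node by a link at some vertex $u$ and leaves by the link at $u'$. It is the default move unless that link is a jump or $u'$ is one of the vertices in (c). Since each vertex is on at most one link, this adds at most $j+(k+j)$ instructions.

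\medskip\noindent\emph{Few jumps.}
Suppose that $j\le\gamma s$. Then the tour has a code with at most $9\gamma s$ instructions. The number of such codes is at most
\[2s\sum_{i\le9\gamma s}\binom{2s}{i}(2\Delta+1)^i\le2s\Bigl(\frac{2\Delta+1}{\gamma}\Bigr)^{9\gamma s}.\]
By (a), its execution makes at most $2\gamma s$ queries, with total chain length at least $s/3$. By Lemma~\ref{lem:geometric}, the length $X$ of each chain satisfies $\E[(1-c/2)^{-X}]\le2$, conditioned on the past. So for a fixed code this outcome has probability at most $2^{2\gamma s}(1-c/2)^{s/3}\le4^{\gamma s}e^{-cs/6}$. By~\eqref{eq:constants}, the sum over all codes is at most $2s\,e^{-cs/12}$.

\medskip\noindent\emph{Many jumps.}
Suppose that $j>\gamma s$. Describe every move explicitly, and mark $J=\lceil\gamma s\rceil$ of the jumps. There are at most $2s(4\Delta+2)^{2s}$ marked codes. By (b), at the end of the execution the marked edges are distinct, unrevealed, and have frozen endpoints. The frozen values extend to a dual solution, so by~\eqref{eq:budget} the marked edges have total slack at most $\beta s$. For a fixed marked code, Lemma~\ref{lem:slacks} bounds the probability of this outcome by
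\[\frac{(\phi^2\beta s)^J}{J!}\le\Bigl(\frac{e\phi^2\beta}{\gamma}\Bigr)^{\gamma s}.\]
By~\eqref{eq:constants}, the sum over all marked codes is at most $2s\,e^{-s}$.

Both bounds hold for every $M$. Averaging over $M$ and adding the probability of a heavy set gives $e^{-s}+2s\,e^{-cs/12}+2s\,e^{-s}\le5s\,e^{-cs/12}$.
\end{proof}

\subsection{Size of the surviving components}\label{sec:shatter}

Take $\eps$ from Lemma~\ref{lem:flexible} and set
\[a=\lceil3/\eps\rceil,\qquad L=a(a+2),\qquad\theta=\frac{\eps}{3(a+2)}.\]

\begin{lemma}\label{lem:defects}
There are constants $h$ and $\eta$ with the following property. For every vertex $o$ and every $s$, with probability at least $1-e^{-s}$, every connected set of size $s$ containing $o$ has at most $\theta s$ defective vertices.
\end{lemma}
\begin{proof}
A radius-$2L$ ball has a bounded number of edges and cycles. By (S4), an edge has weight above $h$ with probability at most $\phi e^{-h^2/\phi}$. By (S1), the alternating sum of a cycle lies in $[-\eta,\eta]$ with probability at most $2\phi\eta$. So the probability that a given vertex is defective can be made smaller than any prescribed constant $p>0$.

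Vertices at pairwise distance more than $4L$ are defective independently, and any $\theta s$ vertices include at least $\theta s/\Delta^{4L+1}$ such vertices. The failure probability is therefore at most $(e\Delta)^s\,2^s\,p^{\theta s/\Delta^{4L+1}}$, which is at most $e^{-s}$ for small $p$.
\end{proof}

These constants determine $T$ through Lemma~\ref{lem:witness}.

\begin{proof}[Proof of Theorem~\ref{thm:shatter}]
Let $\mathcal C$ be the surviving component of $o$. We grow a connected set $U$ that is partitioned into blocks, so it always contains the partners of its matched vertices. Initially $U$ is a single block, consisting of $o$ and its partner if it has one. All distances below are measured in the input graph.

Suppose that $\mathcal C$ has a vertex at distance at least $a+2$ from $U$. Follow a path in $\mathcal C$ from $o$ until it first reaches distance $a+2$. One of its last two edges is not in $M^*$. This gives a surviving edge outside $M^*$ whose endpoints have distance between $a$ and $a+2$ from $U$. If neither endpoint is defective, let $P$ be the path given by Lemma~\ref{lem:witness}. We extend $U$ in one of three ways.
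\begin{enumerate}
\item \emph{An endpoint is defective.} Add a shortest path from $U$ to that endpoint, and the partners of its vertices. This adds at most $a+2$ blocks and at least one defective vertex.
\item \emph{$P$ comes within distance one of $U$.} Add the shortest prefix of $P$ that ends with a matched edge and contains a neighbor of $U$. It is disjoint from $U$, since $U$ is closed under partners. It is one block with at least $a$ vertices.
\item \emph{$P$ does not come within distance one of $U$.} Add $P$ as one block. Also add the remaining vertices of a shortest path from $U$ to the start of $P$, and their partners. This adds at most $a+2$ blocks and more than $a(a+2)$ vertices.
\end{enumerate}

When the process stops, all of $\mathcal C$ is within distance $a+1$ of $U$, so $s:=|U|\ge|\mathcal C|/\Delta^{a+2}$. Steps of the last two kinds add at least $a$ vertices per block. If $U$ has at most $\theta s$ defective vertices and $s\ge3/\eps$, the number of blocks is thus at most
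\[1+s/a+(a+2)\theta s\le\eps s,\]
and $U$ is $\eps$-flexible. By Lemmas~\ref{lem:flexible} and~\ref{lem:defects}, for $m\ge3\Delta^{a+2}/\eps$ we get
\[\Pr[|\mathcal C|\ge m]\le\sum_{s\ge m/\Delta^{a+2}}\bigl(5s\,e^{-cs/12}+e^{-s}\bigr).\]
For a large enough $C$ this is at most $Ce^{-m/C}$, and the claimed bound is trivial for smaller $m$.
\end{proof}

\section{Non-bipartite Graphs}

We now prove Theorem~\ref{thm:general}. Dual solutions on the vertices need not exist here, so the argument works with the matchings directly.

\paragraph{High-Level Overview.}
Deleting a vertex changes the optimum along a single path. Disagreement paths of this kind were used by van den Berg~\cite{vdB99} for the monomer--dimer model. We show that, for each vertex $x$, the probability that the path ends at $x$ is at least $c$ times the probability that it visits $x$. So the path rarely ends far from its start.

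A union bound over the boundary of a ball would lose an exponential factor. Instead, we make all boundary vertices gradually less attractive at the same time. At each moment, the center feels this change only if its one path ends on the boundary.

\subsection{Details + Analysis}

Let $W(H)$ be the maximum weight of a matching in $H$, and let $\gain_H(x)=W(H)-W(H-x)\ge0$. Splitting by the partner of $x$ shows the following rule. In the optimum of $H$, the vertex $x$ is matched to the neighbor $z$ that maximizes
\begin{equation}\label{eq:choice}
w_{xz}-\gain_{H-x}(z)
\end{equation}
if this maximum is positive, and it is unmatched otherwise.

Fix a vertex $o$ of $H$. When the optima are unique, the optimal matchings of $H$ and $H-o$ differ on a single path $P$ that starts at $o$ and may consist of $o$ alone. Any other component of their symmetric difference could be switched to improve one of them.

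\begin{lemma}\label{lem:visit}
Suppose that $H$ has maximum degree at most $\Delta$ and its weights are independent and have densities. Let $x$ be neither $o$ nor a neighbor of $o$, and suppose that the edges at $x$ satisfy (S2) and (S3). Then $\Pr[P\text{ ends at }x]\ge c\cdot\Pr[x\in P]$.
\end{lemma}
\begin{proof}
Fix the weights of all edges not at $x$. For each neighbor $z$ of $x$, this fixes the nonnegative numbers $a_z=\gain_{H-x}(z)$ and $b_z=\gain_{H-o-x}(z)$. Let $q_z$ be the probability that $w_{xz}$ lies between them.

If $w_{xz}$ lies between $a_z$ and $b_z$ and all other weights at $x$ are negative, then by~\eqref{eq:choice} the vertex $x$ is matched in exactly one of the two optima. In that case $P$ ends at $x$. These events are disjoint for different $z$, so by (S2) the path ends at $x$ with probability at least $\phi^{-(\Delta-1)}\sum_zq_z$.

If $x\in P$, then rule~\eqref{eq:choice} has different outcomes for $(a_z)$ and $(b_z)$. Replace $a_z$ by $b_z$ for one neighbor at a time. The replacement at $z$ changes the outcome only if $w_{xz}-t$ lies between $a_z$ and $b_z$, where $t\ge0$ is the value of the best other option, including staying unmatched. The number $t$ is independent of $w_{xz}$, so by (S3) this has probability at most $\phi q_z$. Hence $\Pr[x\in P]\le\phi\sum_zq_z$.
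\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume $r\ge3$. Let $e=uv$, let $d(x)$ be the distance from $u$ in $G$, let $B$ be the radius-$r$ ball around $u$, and let $D=\{x:d(x)=r+1\}$. The edge $e$ is in the optimum of $G$ if and only if $w_e$ exceeds
\[W(G-e)-W(G-u-v)=\gain_{G-e}(u)+\gain_{G-u}(v).\]
The same holds for $B$, and neither threshold depends on $w_e$. By (S1), it suffices to bound $\E|\gain_H(o)-\gain_{H\cap B}(o)|$ for $(H,o)=(G-e,u)$ and for $(H,o)=(G-u,v)$.

For $s\ge0$, lower the weight of each edge by $s$ times the number of its endpoints in $D$. Let $g(s)$ and $P_s$ be $\gain_H(o)$ and the path $P$ under these weights. Then $g(0)=\gain_H(o)$. Once $s$ exceeds the weight of every edge that meets $D$, no vertex of $D$ is matched, and $g(s)=\gain_{H\cap B}(o)$.

The function $g$ is continuous and piecewise linear. Its slope is the difference between the numbers of vertices of $D$ that are matched in the two optima. The sets of matched vertices differ only at the two ends of $P_s$. So the slope has absolute value at most one, and it vanishes unless $P_s$ ends in $D$.

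Fix $s$, and let $\pi_j$ be the probability that $P_s$ ends at a vertex $x$ with $d(x)\ge j$. We have $d(o)\le1$. For $3\le j\le r-1$, the edges at vertices with $d(x)=j$ keep their original weights, so Lemma~\ref{lem:visit} gives
\[c\,\pi_j\le c\sum_{x:\,d(x)=j}\Pr[x\in P_s]\le\pi_j-\pi_{j+1}.\]
Thus $P_s$ ends in $D$ with probability at most $(1-c)^{r-3}$. It can end in $D$ only if one of the at most $\Delta^{r+2}$ edges meeting $D$ has original weight above $s$. By (S4) and Fubini's theorem,
\[\E|\gain_H(o)-\gain_{H\cap B}(o)|\le r(1-c)^{r-3}+\Delta^{r+2}\int_r^\infty\phi\,e^{-s^2/\phi}\,ds=O(e^{-cr/2}).\]
This proves the first claim.

For the algorithms, take $r=O(\log n)$ large enough for a union bound over the edges, and decide each edge from the ball around one of its endpoints. Under subexponential growth these balls have $n^{o(1)}$ vertices, and graph exponentiation collects them in $O(\log r)$ MPC rounds.
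\end{proof}

\section{The Lower Bound}

This section proves Theorem~\ref{thm:lower}. The first edge of a path of logarithmic length retains an inverse polynomial bias that depends on the far end. Repetition turns this bias into an algorithm for pointer jumping. We use only that the weight distribution has density at least $1/5$ on $[0,1]$.

\begin{lemma}\label{lem:bias}
Let $p_k$ be the probability that the first edge of a path with $k\ge2$ edges is in the optimum. Then $|p_{k+1}-p_k|\ge50^{-(k+1)}$.
\end{lemma}
\begin{proof}
Use the same weights $w_1,\dots,w_k$ on both paths. Put $a_{k+1}=0$ and $b_{k+1}=\max\{w_{k+1},0\}$, and let $a_i=\max\{w_i-a_{i+1},0\}$ and $b_i=\max\{w_i-b_{i+1},0\}$. By~\eqref{eq:choice}, the first edge is used on the shorter path if and only if $w_1>a_2$, and on the longer path if and only if $w_1>b_2$. Each step of the recursion reverses the order, so either $a_2\le b_2$ always or $a_2\ge b_2$ always. Therefore $|p_{k+1}-p_k|$ is the probability that $w_1$ lies between $a_2$ and $b_2$.

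Expose the weights from last to first. Require $w_{k+1}\in[0.1,0.2]$, and $w_i-a_{i+1}\in[0.3,0.4]$ for $i=k,\dots,2$. Then $a_i\in[0.3,0.4]$ and $|a_i-b_i|=w_{k+1}$ for all these $i$. Finally require that $w_1$ lies between $a_2$ and $b_2$. Each of the $k+1$ requirements asks a fresh weight to fall in a subinterval of $[0,1]$ of length at least $0.1$, which has probability at least $1/50$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that an algorithm takes $R=o(\log\log n)$ rounds. Given an instance of the cycle problem on $n$ vertices, let $\sigma$ be the permutation of the $2n$ directed edges that sends $(u,v)$ to $(v,z)$, where $z\ne u$ is the other neighbor of $v$. The instance has two cycles if and only if $\sigma^{n/2}$ is the identity. Let $k=\lfloor(\log_2n)/20\rfloor$. By Lemma~\ref{lem:bias}, $|p_{k+1}-p_k|\ge n^{-1/2}$ for large $n$.

We first show how to compute $\tau^j$ in $O(R+1)$ rounds, for any permutation $\tau$ of $2n$ elements and any $j\le k$. Build layers $0,\dots,k$, each a copy of the elements. Join consecutive layers according to $\tau$ for the first $j$ steps, and according to the identity afterwards. The result is a union of paths, and the path that starts at $x$ ends at $\tau^j(x)$.

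To learn the $i$-th bit of every $\tau^j(x)$, attach one more edge to each vertex of the last layer whose label has $i$-th bit one. Run the algorithm on this graph $n^2$ times in parallel, with independent weights. For each $x$, compute the fraction of runs in which the first edge of its path is matched. A run fails with probability at most $1/n$. So by Hoeffding's inequality, with high probability every fraction is within $n^{-2/3}$ of $p_k$ or of $p_{k+1}$, according to the bit. Runs on paths of known length give $p_k$ and $p_{k+1}$ to the same accuracy, and this determines the bit. All $O(\log n)$ bits are handled in parallel.

Write $n/2$ in base $k$ and apply Horner's rule. This computes $\sigma^{n/2}$ with $O(\log n/\log k)$ such powers and compositions, for a total of $O((R+1)\log n/\log\log n)=o(\log n)$ rounds. The graphs have $O(n\log n)$ vertices, so the local memory is at most $n^{\delta'}$ for some $\delta'<1$, and the global memory is polynomial. This contradicts the conjecture.
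\end{proof}

\paragraph{Remark about worst-case weights.}
If we may choose the weights, give the first edge of each path weight $1/2$ and all other edges weight $1$. The first edge is then used exactly when the path has an odd number of edges. The reduction above works with $k=n^\rho$ for a small constant $\rho>0$, and it needs only $O(1/\rho)$ consecutive calls. So under the same conjecture, worst-case weights require $\Omega(\log n)$ rounds already on unions of paths, and the noise in Theorem~\ref{thm:main} makes an exponential difference.

\end{document}
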